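# Critical Gaussian input can make the coherence time of a spiking population independent of its bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response of a neural population to a brief perturbation has been proposed as a probe of its own distance to criticality, on the grounds that unobserved input averages out over trials. The proposed scaling analysis varies the bias of the neurons and tracks the coherence time of the response. We ask whether the bias still controls this time when the input is itself critical. We consider stochastic spiking neurons on the infinite cubic lattice, driven by the critical Gaussian version of Model A. We prove that if the network forgets its state exponentially fast, uniformly in the bias, then the coherence time has the same value at almost every bias. This hypothesis holds at weak coupling, and at any coupling if the input is strong enough. For excitatory networks in these two regimes the coherence time is exactly constant, whereas under subcritical Gaussian input it is not. We also prove, at every coupling, that under critical Gaussian input the responses at time $t$ after a warm-up of at most $t^2$ admit no nontrivial scaling collapse with the Ising bias exponent.

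---

Whether neural circuits operate near a critical point is hard to decide from ongoing activity, because unobserved ("latent") input can imitate the usual signatures [1–3]. Crosser and Brinkman [4] proposed measuring the relaxation that follows a brief perturbation instead. For a lattice of spiking neurons driven by a latent field, they argue that the trial-averaged response is insensitive to the state of that field. Following Ref. [5], they describe its tail by a coherence time that varies with the bias $\mathcal E$ of the neurons, and they use this variation to collapse simulated responses onto one curve.

However, the neurons in this model feel only the sum of the bias and the latent field, and a critical field resists a uniform shift very weakly. This raises a question that does not seem to have been asked: *when the input is critical, does the bias still control the coherence time?*

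In this work we answer it for Gaussian input in three dimensions. For networks that forget their state exponentially fast, uniformly in the bias, the answer is no: the coherence time is the same at almost every bias. For excitatory networks we show that this cannot happen with subcritical input, so the response carries a signature of *latent* criticality. A further result needs no assumption on the coupling. It excludes the Ising collapse, for warm-up times up to $t^2$, in the doubly critical regime that the mean-field theory of Ref. [4] does not reach.

*Model.—* We use the model of Ref. [4] on $\mathbb Z^3$, with membrane time constant $1$. Neuron $i$ emits a spike train $\dot n_i$ at rate $\phi(V_i)=(1+e^{-V_i})^{-1}$, and

$$\dot V_i=-V_i+\mathcal E+x_i+\sum_jW_{ij}\dot n_j .\tag{1}$$

The weights are translation invariant and vanish unless $i$ and $j$ are equal or adjacent. We write $K=\sum_j|W_{ij}|$. The weights of Ref. [4], which include a reset, are $W_{ij}=J(w_{ij}-\delta_{ij})$ with $w$ the adjacency matrix, so $K=7J$. We call a network *excitatory* if all $W_{ij}\ge0$ and $K>0$.

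The input is the centered stationary Gaussian solution of

$$dx_i=\big[(\Delta x)_i-\mu x_i\big]dt+\sqrt2\,\sigma\,dB_i,\tag{2}$$

where $\Delta$ is the lattice Laplacian and the $B_i$ are independent Brownian motions. This is the latent process of Ref. [4] with cubic coefficient $g=0$ and $\mu=r-r_c\ge0$. It is also the field on which their covariance calculation rests. We call the input *critical* if $\mu=0$ and $\sigma>0$.

To compare trajectories we generate spikes by thinning. Each neuron has an independent rate-one Poisson process of *candidates*, each with a uniform mark $U\in[0,1]$. A candidate at $(i,s)$ becomes a spike when $U\le\phi(V_i(s^-))$.

The network starts at time $-T<0$ from $V_i=\mathcal E+x_i$. At time $0$ every potential is kicked by $\pm a$, with $a>0$ fixed. The differential response is

$$R_T(t;\mathcal E)=\big\langle\phi(V_0^+(t))-\phi(V_0^-(t))\big\rangle,\tag{3}$$

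averaged over input and candidates. The steady-state response is $R=\limsup_{T\to\infty}R_T$; it is a true limit under condition (5) below. The coherence time $\xi(\mathcal E)$ is defined by

$$\frac1{\xi(\mathcal E)}=-\limsup_{t\to\infty}\frac1t\log|R(t;\mathcal E)| .\tag{4}$$

*Coherence times.—* Fix the input and the candidates, and run the network from every state with $\sup_i|V_i(s-L)-\mathcal E|\le L$. The kick is applied if $s-L<0\le s$. Let $\Omega$ be the oscillation (supremum minus infimum) of $\phi(V_0(s))$ over these states. We say that the network *forgets uniformly* if there are $C,c>0$ such that

$$\langle\Omega\rangle\le Ce^{-cL}\tag{5}$$

for all $\mathcal E$, all $s$, all $L\ge1$ and both signs of the kick. This excludes networks that are critical or bistable at some bias.

**Proposition 1.** *The network forgets uniformly if $K<4$. With critical input it also does so for arbitrary weights, provided $\sigma\ge\sigma_0(K,a)$.*

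For the weights of Ref. [4], the first case is $J<4/7$, to be compared with their mean-field critical value $4/5$. Our main result says that a uniform bound on the forgetting time forces the coherence time to be constant.

**Theorem 1.** *Suppose that the input is critical and the network forgets uniformly. There is $\xi_*\in[0,\infty)$ such that $\xi(\mathcal E)\le\xi_*$ for every $\mathcal E$, and*

$$\xi(\mathcal E)=\xi_*$$

*outside a set of zero logarithmic capacity, hence for Lebesgue-almost every $\mathcal E$. For excitatory networks, equality holds for every $\mathcal E$.*

The idea is that, up to a negligible error, the response at time $t$ depends on the input only in a random connected region of length $O(t)$ and thickness $O(\sqrt t)$. Shifting the critical field by a constant throughout such a region costs a factor $e^{-O(t/\log t)}$ in probability. The trial average therefore includes trials that imitate any other bias, at a cost too small to affect an exponential rate.

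The next result shows that the effect is due to the criticality of the input.

**Theorem 2.** *For an excitatory network, $\xi(\mathcal E)>1$ for all $\mathcal E$ and all $\mu,\sigma\ge0$. If $\mu>0$ or $\sigma=0$, then $\xi(\mathcal E)\to1$ as $\mathcal E\to+\infty$.*

Combining the three statements gives the following.

**Corollary.** *Consider an excitatory network with $\sigma>0$, and suppose $K<4$ or $\sigma\ge\sigma_0(K,a)$. Its coherence time is independent of the bias if and only if $\mu=0$.*

*Scaling collapses.—* At the critical coupling, Ref. [4] proposes a scaling form that can be written as

$$t^{\alpha}R(t;\mathcal E_c+vt^{-b})\longrightarrow F(v),\qquad b=\frac{5-\eta_*}{2z_*}\approx1.23 .\tag{6}$$

Here $\alpha=(1+\eta_*)/(2z_*)$, $\eta_*$ and $z_*$ are Ising exponents, and $F$ is cut off at large $v$. Condition (5) need not hold at this coupling, but the input still limits how quickly the response can vary with the bias.

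**Theorem 3.** *Let the input be critical, let the weights be arbitrary, and let $n=t+T\ge1$. Then $R_T(t;\cdot)$ is uniformly within $e^{-n}$ of a smooth function $G$ satisfying*

$$|G^{(k)}(\mathcal E)|\le2\,k!\,\big(C\sqrt n/\sigma\big)^k\qquad(k\ge1),\tag{7}$$

*with $C$ an absolute constant.*

*Consequently, let $T=T(t)\le t^\kappa$ with $\kappa\ge1$, and let $b>\kappa/2$. Suppose that for some real $\alpha$ and $\mathcal E_c$, the quantity $t^\alpha R_T(t;\mathcal E_c+vt^{-b})$ has a finite limit $F(v)$ for every $v>0$, and that $F$ is bounded on $[1,\infty)$. Then $F$ is constant.*

Taking $\kappa=2$ excludes a nontrivial collapse with $b\approx1.23$, whatever $\alpha$ and $\mathcal E_c$ are used. A warm-up of $t^2$ far exceeds the equilibration time, of order $t$, that Eq. (6) itself predicts at these biases. For warm-ups of at most $t$, a nontrivial collapse requires $b\le1/2$.

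*Discussion.—* The closest rigorous result known to us is due to Gärtner, den Hollander and Maillard [6]. They show that the averaged growth rates of the parabolic Anderson equation in a voter-model medium do not depend on the density of the medium when $d\le4$. That equation is linear, and the Feynman–Kac formula confines its dependence on the medium to a path. In a spiking network the gain of each neuron depends on its whole past light cone, and with a reset the response has no evident sign. We handle the first difficulty by a block decomposition and the second by making the bias complex.

Several ideas come from earlier work. A cost of order $t/\log t$ for a tube of length $t$ is familiar from level-set percolation of the three-dimensional free field [7]. Subharmonicity in a parameter is a standard tool for Lyapunov exponents [8]. The case $K<4$ of Proposition 1 is the contraction argument of Brémaud and Massoulié [9].

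Theorem 3 is a bound of Harris type [10–12], proved by a change of measure in the spirit of Chayes, Chayes, Fisher and Spencer [13]. Perturbative arguments predict that nonreciprocal coupling to a second critical or diffusing field can destabilize Ising scaling [14, 15]. Theorem 3 is a nonperturbative statement of this kind for the spiking model.

Our results have three limitations. First, all proofs use $g=0$, and we make no claim about a latent field at the Wilson–Fisher point. Second, the statements about $\xi$ and $F$ concern the infinite lattice as $t\to\infty$, so they do not conflict with approximate collapses in finite simulations. Third, Theorem 2 requires nonnegative weights. Theorems 1 and 3 include the reset, but with a reset we have not proved that $\xi_*>0$.

The networks of Proposition 1 do relax exponentially under critical input, in agreement with the qualitative test of Ref. [4]. The quantitative use of that test is what changes: the rate of the exponential tail need not measure the distance of the bias from its critical value.

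**References**

[1] D. J. Schwab, I. Nemenman and P. Mehta, Phys. Rev. Lett. **113**, 068102 (2014).

[2] J. Touboul and A. Destexhe, Phys. Rev. E **95**, 012413 (2017).

[3] V. Ngampruetikorn, I. Nemenman and D. J. Schwab, arXiv:2309.13898.

[4] J. T. Crosser and B. A. W. Brinkman, arXiv:2512.18113.

[5] B. A. W. Brinkman, arXiv:2301.09600.

[6] J. Gärtner, F. den Hollander and G. Maillard, Ann. Probab. **38**, 2066 (2010).

[7] S. Goswami, P.-F. Rodriguez and F. Severo, Ann. Probab. **50**, 1675 (2022).

[8] W. Craig and B. Simon, Duke Math. J. **50**, 551 (1983).

[9] P. Brémaud and L. Massoulié, Ann. Probab. **24**, 1563 (1996).

[10] A. B. Harris, J. Phys. C **7**, 1671 (1974).

[11] A. Weinrib and B. I. Halperin, Phys. Rev. B **27**, 413 (1983).

[12] T. Vojta and R. Dickman, Phys. Rev. E **93**, 032143 (2016).

[13] J. T. Chayes, L. Chayes, D. S. Fisher and T. Spencer, Phys. Rev. Lett. **57**, 2999 (1986).

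[14] G. Garcia Lorenzana *et al.*, arXiv:2509.17972.

[15] M. Scandolo, J. Pausch, M. E. Cates and L. Di Carlo, arXiv:2607.02661.

[16] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995), Secs. 2.3 and 3.4.

[17] W.-K. Chen, N. Dafnis and G. Paouris, Adv. Math. **280**, 643 (2015).

## End matter

Constants $C,c>0$ may change from line to line. They may depend on $W,a,\sigma,\mu$, but not on the bias or on any time or length scale. Distances are in the maximum norm. We repeatedly use Mecke's formula: the mean of a sum over tuples of candidates is the integral of the mean summand, computed with those candidates inserted into the Poisson process.

*Locality of the dynamics.—* Integrating Eq. (1) gives

$$V_i^\pm(s)=\mathcal E+y_i(s)\pm ae^{-s}\mathbf 1_{s\ge0}+\sum_jW_{ij}\sum_ue^{-(s-u)},\tag{8}$$

where $u$ runs over the spikes of $j$ in $(-T,s]$ and

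$$y_i(s)=e^{-(s+T)}x_i(-T)+\int_{-T}^se^{-(s-u)}x_i(u)\,du .$$

The weights in $y_i$ have total mass one, so the trajectory depends on $\mathcal E$ and $x$ only through $x+\mathcal E$.

Let $Z_i(s)$ be the last term of Eq. (8), with $|W_{ij}|$ in place of $W_{ij}$ and with $u$ running over all candidates before $s$. It has all exponential moments, and $y_i(s)$ is Gaussian with bounded variance. Hence

$$\mathbb P\big(|y_i(s)|+a+Z_i(s)>L\big)\le Ce^{-L}.\tag{9}$$

A *chain* to $(i,s)$ is a sequence of candidates $(i_1,u_1),\dots,(i_k,u_k)$ with $u_1<\dots<u_k<s$, such that consecutive sites in $i_1,\dots,i_k,i$ are equal or adjacent.

**Lemma 1.** *Let $L\ge1$. Outside an event of probability at most $e^{-L}$, which depends only on the candidate times, $V_i(s)$ is determined by the following data within distance $60L$ of $i$: the potentials at time $s-L$, and the drive $x+\mathcal E$ and the candidates during $[s-L,s]$.*

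*Proof.* For $k=\lceil52L\rceil$, the mean number of chains of length $k$ in $(s-L,s)$ is $(7L)^k/k!\le(7eL/k)^k\le e^{-L}$. If there are none, the backward recursion for $V_i(s)$ ends within $k$ steps. ∎

The same count shows that the dynamics on $\mathbb Z^3$ is well defined.

Lemma 1 turns (5) into a local statement. Consider any family of trajectories that obey the dynamics within distance $60L$ of $i$ during $(s-L,s]$. Suppose that their potentials in this region at time $s-L$ all lie within $L$ of $\mathcal E$, except with probability $CL^3e^{-L}$. Extending these states by $V_j=\mathcal E$ outside the region, we obtain from (5) and Lemma 1

$$\big\langle\operatorname{osc}\phi(V_i(s))\big\rangle\le Ce^{-cL}.\tag{10}$$

By Eq. (9), this applies to two runs started at $-T$ and at $-T'<-T$, with $s=t$ and $L=t+T$. It also applies to the two kicked runs, with $s=L=t$. Thus, under (5), $R_T$ converges and

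$$|R-R_T|\le Ce^{-c(t+T)},\qquad|R(t;\mathcal E)|\le Ce^{-ct}.\tag{11}$$

*Two properties of the critical input.—* Let $I=[-T,t]$, let $n=t+T$, and let $\ell\ge\sqrt n$ be an integer. Partition $\mathbb Z^3$ into cubic *blocks* of side $\ell$. Each block is adjacent to the 26 blocks surrounding it, and $\hat B$ denotes the union of $B$ and these 26 blocks. The next two lemmas concern critical input. Their constants are absolute, and they are proved in Appendix A.

**Lemma 2.** *Let $A$ be a connected union of $m\ge2$ blocks, and put $N=C\ell m/(\sigma^2\log m)$. Let $f$ depend only on the restriction of its argument to $A\times I$, with $|f|\le1$. Then $G(\mathcal E)=\langle f(x+\mathcal E)\rangle$ extends to an entire function with*

$$|G(z)|\le e^{N(\operatorname{Im}z)^2/2}.\tag{12}$$

*If $f\ge0$, then for real $\mathcal E,\mathcal E'$ and every $p>1$,*

$$G(\mathcal E')\le G(\mathcal E)^{1/p}\exp\frac{N(\mathcal E-\mathcal E')^2}{2(p-1)}.\tag{13}$$

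**Lemma 3.** *For each $B$ in a finite set of blocks, let $q_B(x)\in[0,1]$ depend only on $x$ in $\hat B\times I$ and be unchanged when a constant is added to $x$. Then*

$$\Big\langle\prod_Bq_B\Big\rangle\le\prod_B\langle q_B\rangle^{1/p_0}$$

*for an absolute constant $p_0\ge1$.*

*Proof of Theorem 1.—* Fix an integer $M\ge2$. For large $t$, take $T=(M-1)t$, so that $n=Mt$, and take $\ell=\lceil\sqrt n\rceil$. The constants $C,c$ below do not depend on $M$.

A *history* is an arbitrary choice of which candidates in $I$ are spikes. It defines potentials through Eq. (8). It is *lawful* on a set of sites if every candidate there follows the thinning rule. Call a block $B$ *bad* if, for one of the two kicks, two histories lawful on $\hat B$ disagree about a candidate in $B$. Otherwise call it *good*. This property depends only on $x+\mathcal E$ in $\hat B\times I$ and on the candidates within distance one of $\hat B$.

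**Step 1: bad blocks are rare at each bias.** Take $L=\ell/60$ and $(i,s)\in B\times I$, and consider all histories lawful on $\hat B$. If $s-L\ge-T$, Eqs. (9) and (10) bound the mean oscillation of $\phi(V_i(s^-))$ by $Ce^{-cL}$. If $s-L<-T$, Lemma 1 gives the same bound, because all histories share their initial state.

Two histories can disagree about a candidate only if its mark lies between the extreme values of $\phi(V_i(s^-))$. Mecke's formula gives

$$\mathbb P(B\text{ is bad})\le C\ell^3ne^{-cL}\le Ce^{-c\ell}.\tag{14}$$

**Step 2: the supremum over biases.** Let $q(x,\mathcal E)=\mathbb P(B\text{ is bad}\mid x)$ and $q_B(x)=\sup_{\mathcal E}q(x,\mathcal E)$. This supremum satisfies the hypotheses of Lemma 3. We claim that

$$\langle q_B\rangle\le Ce^{-c\ell}.\tag{15}$$

By Eq. (8), raising the bias by $\delta$ is equivalent to lowering every threshold $\phi^{-1}(U)$ by $\delta$. This changes the law of one threshold by at most $|\delta|/4$ in total variation. The mean number of candidates in $\hat B\times I$ is at most $27\ell^5$, so $q(x,\cdot)$ is $7\ell^5$-Lipschitz. Summing Eq. (14) over a net in $[-\ell,\ell]$ of mesh $e^{-c\ell/2}$ controls the supremum over $|\mathcal E|\le\ell$.

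For all $|\mathcal E|\ge\ell$ at once, every decision in $\hat B\times I$ is forced unless some candidate there has $|\phi^{-1}(U)|+|y|+a+Z\ge\ell$. That event has probability at most $C\ell^5e^{-\ell/2}$. This proves Eq. (15).

**Step 3: the cluster of bad blocks is small.** Let $\mathcal C$ consist of the block containing the origin and all blocks reachable from it by steps to adjacent bad blocks. If $\mathcal C$ has more than $\ell$ blocks, then some connected set consists of the origin block and $\ell$ other blocks that are all bad. There are at most $C^\ell$ possible sets.

In each such set, at least $\ell/64$ of the other blocks have the same block coordinates modulo $4$. Given $x$, these blocks are bad independently. Lemma 3 and Eq. (15) therefore give, for large $t$,

$$\mathbb P(\mathcal C\text{ has more than }\ell\text{ blocks})\le C^\ell\big(Ce^{-c\ell}\big)^{\ell/(64p_0)}\le e^{-cMt}.\tag{16}$$

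**Step 4: an entire approximation to the response.** For a connected set $A$ of at most $\ell$ blocks containing the origin, define

$$f_A(x+\mathcal E)=\Big\langle\big[\phi(V_0^+(t))-\phi(V_0^-(t))\big]\mathbf 1_{\mathcal C=A}\,\Big|\,x\Big\rangle .$$

We claim that $f_A$ depends only on the drive in blocks within two steps of $A$. The event $\mathcal C=A$ is decided by the status of the blocks in or adjacent to $A$. On this event, every block $B$ outside $A$ and adjacent to it is good. The true spikes in $B$ then agree with those of the history that is lawful on $\hat B$ and silent elsewhere. Given these boundary spikes, the finitely many decisions in $A\times I$ follow in chronological order. This proves the claim.

The dependence region is connected and has at most $125\ell$ blocks. Lemma 2 thus applies with $N\le C\ell^2/\log\ell$, which is $o(t)$ for fixed $M$. Set

$$G_t(\mathcal E)=\sum_A\langle f_A(x+\mathcal E)\rangle .$$

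This sum has at most $C^\ell=e^{o(t)}$ terms. Hence $G_t$ is entire, and Eqs. (11), (12) and (16) give

$$|G_t(z)|\le e^{o(t)[1+(\operatorname{Im}z)^2]},\qquad|R(t;\mathcal E)-G_t(\mathcal E)|\le Ce^{-cMt}.\tag{17}$$

**Step 5: Liouville's theorem.** We use two facts from planar potential theory [16], allowing the constant $-\infty$ as a subharmonic function.

- If subharmonic functions $S_k$ are locally uniformly bounded above, then the upper semicontinuous regularization $S^*$ of $S=\limsup_kS_k$ is subharmonic, and $S=S^*$ outside a set of zero logarithmic capacity.
- A subharmonic function on $\mathbb C$ that is bounded above is constant.

For large integers $k$, let

$$S_k(z)=\frac1k\log\sup_{k\le t\le k+1}|G_t(z)| .$$

A locally bounded family of entire functions is equicontinuous, so the supremum is continuous and $S_k$ is subharmonic. By Eq. (17), the $S_k$ are locally uniformly bounded above, and $S\le0$ on all of $\mathbb C$. Therefore $S^*$ is constant, and $S$ attains its maximum everywhere outside a set $P_M$ of zero capacity.

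The second bound in Eq. (17) gives, for real $\mathcal E$,

$$\min\{1/\xi(\mathcal E),\,cM\}=\min\{-S(\mathcal E),\,cM\}.\tag{18}$$

The union $P=\bigcup_MP_M$ has zero capacity. For $\mathcal E\notin P$, any real $\mathcal E'$ and every $M$, we obtain

$$\min\{1/\xi(\mathcal E),\,cM\}\le\min\{1/\xi(\mathcal E'),\,cM\}.$$

Letting $M\to\infty$ shows that $\xi(\mathcal E)$ equals $\xi_*:=\sup\xi$. This supremum is finite by Eq. (11).

For excitatory networks, induction over candidates gives $V^+\ge V^-$, so $f_A\ge0$. Equation (13) yields $G_t(\mathcal E')\le e^{o(t)}G_t(\mathcal E)^{1/p}$, hence $S(\mathcal E')\le S(\mathcal E)/p$. Letting $p\downarrow1$ and exchanging the two biases shows that $S$ is constant on $\mathbb R$. By Eq. (18), so is $\xi$. ∎

*Proof of Theorem 3.—* Apply Lemma 1 at $(0,t)$ with $L=n$, and remove its exceptional event from the average in Eq. (3). This changes $R_T$ by at most $e^{-n}$. What remains is $G(\mathcal E)=\langle f(x+\mathcal E)\rangle$, where $|f|\le1$ and $f$ depends only on sites within distance $60n$ of the origin.

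Lemma 2, with $\ell=\lceil60n\rceil$ and $m=27$, gives Eq. (12) with $N\le Cn/\sigma^2$. Cauchy's estimate on a circle of radius $N^{-1/2}$ gives Eq. (7).

Now fix $v,v'>0$ and an integer $k\ge1$ with $k(b-\kappa/2)>\alpha$. For $t\ge1$ we have $t\le n\le2t^\kappa$. The $k$th finite difference of $t^\alpha R_T(t;\cdot)$ with step $v't^{-b}$ is therefore

$$O\big(t^{\alpha-k(b-\kappa/2)}\big)+O\big(t^\alpha e^{-t}\big),$$

which tends to zero. Hence the sequence $j\mapsto F(v+jv')$, $j\ge0$, is a polynomial in $j$. It is bounded, so it is constant, and $F(v+v')=F(v)$. ∎

## Supplemental Material

### Appendix A: Shifts and decoupling of the critical input

Write $\|\cdot\|$ for the $\ell^2$ norm over sites or edges. When $\mu=0$, the field $x(-T)$ has covariance $\sigma^2(-\Delta)^{-1}$ and is independent of the later noise. The Cameron–Martin space $\mathcal H$ of the input on $I$ therefore has norm

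$$\sigma^2\|h\|_{\mathcal H}^2=\|\nabla h(-T)\|^2+\frac12\int_I\|\partial_sh-\Delta h\|^2\,ds .\tag{A1}$$

It is the completion of the functions that are smooth in time and have finite spatial support. Integrating the identity

$$\|\partial_sh-\Delta h\|^2=\|\partial_sh\|^2+\|\Delta h\|^2+\partial_s\|\nabla h\|^2$$

gives

$$\sup_{s\in I}\|\nabla h(s)\|^2+\int_I\big(\|\partial_sh\|^2+\|\Delta h\|^2\big)ds\le4\sigma^2\|h\|_{\mathcal H}^2 .\tag{A2}$$

*Proof of Lemma 2.—* We first construct $h\in\mathcal H$ with $h=1$ on $A\times I$ and $\|h\|_{\mathcal H}^2\le N$.

Let $A'$ be $A$ together with its adjacent blocks, and let $\pi=(-\Delta)^{-1}\mathbf 1_{A'}$. The Green function of $\mathbb Z^3$ is at least $c/(1+|i-j|)$. Since $A'$ is connected, its $k$th nearest block to a site $i\in A'$ lies within distance $Ck\ell$ of $i$. Thus, on $A'$,

$$\pi(i)\ge c\sum_{k=1}^m\frac{\ell^3}{k\ell}\ge c\ell^2\log m=:\lambda_0 .$$

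Put $h_0=\min(\pi/\lambda_0,1)$, which equals $1$ on $A'$. Truncation is monotone and 1-Lipschitz, so summation by parts gives

$$\|\nabla h_0\|^2\le\frac1{\lambda_0}\sum_{\rm edges}\nabla h_0\,\nabla\pi=\frac{|A'|}{\lambda_0}\le\frac{C\ell m}{\log m}.$$

Let $h(i)$ be the average of $h_0$ over the cube of radius $\ell$ around $i$, taken constant in time. Then $h=1$ on $A$ and $\|\nabla h\|\le\|\nabla h_0\|$. The gradient of the averaging kernel has $\ell^1$ norm at most $C/\ell$, so $\|\Delta h\|\le C\ell^{-1}\|\nabla h_0\|$. The function $h$ vanishes at infinity and has finite Dirichlet energy, so it belongs to $\mathcal H$. Since $n\le\ell^2$, Eq. (A1) gives $\|h\|_{\mathcal H}^2\le N$.

For real $z$ we have $f(x+\mathcal E+z)=f(x+\mathcal E+zh)$. The Cameron–Martin formula gives

$$G(\mathcal E+z)=\Big\langle f(x+\mathcal E)\,e^{z\zeta-z^2\|h\|_{\mathcal H}^2/2}\Big\rangle,$$

where $\zeta$ is centered Gaussian with variance $\|h\|_{\mathcal H}^2$. The right side is entire in $z$. Taking $z$ imaginary gives Eq. (12). For real $z$, Hölder's inequality and $f^p\le f$ give Eq. (13). ∎

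*Proof of Lemma 3.—* The function $q_B$ depends only on the differences $x_i(s)-x_j(s')$ between points of $\hat B\times I$. Their closed span corresponds to a subspace $\mathcal H_B\subset\mathcal H$, whose orthogonal complement consists of the functions constant on $\hat B\times I$. Let $P_B$ be the projection onto $\mathcal H_B$. We show that

$$\sum_B\|P_Bh\|_{\mathcal H}^2\le p_0\|h\|_{\mathcal H}^2 .\tag{A3}$$

Choose a spatial cutoff $\chi\in[0,1]$ equal to $1$ on $\hat B$ and supported in the concentric cube of side $5\ell$, with $|\nabla\chi|\le C/\ell$ and $|\Delta\chi|\le C/\ell^2$. Let $Q$ be the concentric cube of side $7\ell$, and let $\bar h$ be the mean of $h(-T)$ over $Q$. The function $h-\chi(h-\bar h)$ is constant on $\hat B\times I$, so

$$\|P_Bh\|_{\mathcal H}\le\|\chi(h-\bar h)\|_{\mathcal H}.$$

Set $e_Q=\|\nabla h(-T)\|_Q^2+\int_I\|\partial_sh\|_Q^2\,ds$, where the subscript restricts the sums to $Q$. The Poincaré and Cauchy–Schwarz inequalities give, for $s\in I$,

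$$\|h(s)-\bar h\|_Q^2\le C\ell^2\|\nabla h(-T)\|_Q^2+2n\int_I\|\partial_sh\|_Q^2\,ds\le C\ell^2e_Q .$$

Inserting the discrete product rule into Eq. (A1), and using $n\le\ell^2$ again, we get

$$\sigma^2\|\chi(h-\bar h)\|_{\mathcal H}^2\le Ce_Q+C\int_I\big(\|\Delta h\|_Q^2+\ell^{-2}\|\nabla h\|_Q^2\big)ds .$$

The cubes $Q$ have bounded overlap. Summing over $B$ and applying Eq. (A2) proves Eq. (A3).

By Cauchy–Schwarz, Eq. (A3) implies

$$\Big\|\sum_Bh_B\Big\|_{\mathcal H}^2\le p_0\sum_B\|h_B\|_{\mathcal H}^2\qquad\text{for all }h_B\in\mathcal H_B .$$

We now use the Gaussian Hölder inequality of Ref. [17, Theorem 1]: if the joint covariance of centered, jointly Gaussian vectors $X_B$ is at most $p_0$ times its block-diagonal part, then

$$\Big\langle\prod_Bf_B(X_B)\Big\rangle\le\prod_B\big\langle f_B(X_B)^{p_0}\big\rangle^{1/p_0}$$

for all nonnegative measurable $f_B$. Apply this to the conditional expectation of each $q_B$ given finitely many coordinates of $\mathcal H_B$, and pass to the limit by martingale convergence. Since $q_B^{p_0}\le q_B$, the lemma follows. ∎

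### Appendix B: Expansion of the response over chains of candidates

Consider a family of trajectories on $[u_0,s]$, where $s-u_0=L$, whose potentials at time $u_0$ differ by at most $\delta_0$ at each site. Let $\psi(i,u)$ be an upper bound for $\phi'$ on an interval containing all their values $V_i(u^-)$. We require $\psi$ to depend only on the input and the candidate times.

Let $D(i,u)$ be the oscillation of $V_i(u^-)$, averaged over the marks only. The trajectories disagree about a candidate at $(j,u')$ with conditional probability at most $\psi(j,u')D(j,u')$. Hence

$$D(i,u)\le\delta_0e^{-(u-u_0)}+\sum_{(j,u'):\,u_0<u'<u}|W_{ij}|\,e^{-(u-u')}\psi(j,u')D(j,u').$$

Iteration terminates by Lemma 1 and gives

$$D(0,s)\le\delta_0e^{-L}\,\Xi[\psi],\qquad\Xi[\psi]=\sum_{\rm chains}\ \prod_{\nu=1}^k|W_{i_{\nu+1}i_\nu}|\,\psi_\nu .\tag{B1}$$

The sum is over chains to $(0,s)$ after time $u_0$, including the empty chain. Here $i_{k+1}=0$ and $\psi_\nu=\psi(i_\nu,u_\nu)$.

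Write $\theta_\nu=\min(1,u_\nu-u_{\nu-1})$. Suppose that, with any chain inserted, $\langle\prod_\nu\psi_\nu\rangle\le\Gamma\prod_\nu\beta(\theta_\nu)$. For $\lambda>0$ we have $1\le e^{\lambda L}\prod_\nu e^{-\lambda(u_\nu-u_{\nu-1})}$. Mecke's formula and a geometric series then show that

$$K\int_0^\infty\beta(\min(1,u))\,e^{-\lambda u}du\le\frac12\quad\Longrightarrow\quad\langle\Xi[\psi]\rangle\le2\Gamma e^{\lambda L}.\tag{B2}$$

*Proof of Proposition 1.—* Here $\delta_0=2L$. The choice $\psi=1/4$ gives $\langle\Xi\rangle=e^{KL/4}$, so $\langle\Omega\rangle\le\frac L2e^{-(1-K/4)L}$. This settles the case $K<4$.

For strong critical input, let

$$\tilde y_i(u)=\int_{u_0}^ue^{-(u-u')}x_i(u')\,du',\qquad\rho=a+Le^{-(u-u_0)}+Z_i(u).$$

All possible values of $V_i(u^-)$ lie within $\rho$ of $\mathcal E+\tilde y_i(u)$. Take $\psi$ to be the supremum of $\phi'$ over this interval. As a function of $\tilde y$, it has integral $1+\rho/2$.

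Condition on the candidate times and on the input up to time $u_{\nu-1}$. Then $\tilde y_{i_\nu}(u_\nu)$ is Gaussian with variance at least $c\sigma^2\theta_\nu^3$, where $c$ is absolute. Indeed, the increment $dB_{i_\nu}$ at lag $\tau\le1$ enters it with coefficient at least $\sqrt2\,\sigma\tau e^{-6}$. The conditional mean of $\psi_\nu$ is therefore at most

$$\min\Big\{1,\frac{C(1+\rho_\nu)}{\sigma\theta_\nu^{3/2}}\Big\}\le C\sigma^{-1/6}\,\theta_\nu^{-5/12}\,e^{\theta_\nu\rho_\nu/6}.$$

We used $\min(1,X)\le X^{1/6}$ and $1+\rho\le\theta^{-1}e^{\theta\rho}$. In the rest of this proof, $C$ depends only on $K$ and $a$.

Apply this bound successively for $\nu=k,\dots,1$. It remains to average $\exp(\sum_\nu\theta_\nu\rho_\nu/6)$ over the candidate times. Comparison with an integral gives $\sum_\nu\theta_\nu e^{-(u_\nu-u_0)}\le1$. Also, $\sum_\nu\theta_\nu Z_{i_\nu}(u_\nu)$ is the sum over all candidates of

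$$\Phi(j,u)=\sum_{\nu:\,u_\nu>u}\theta_\nu|W_{i_\nu j}|\,e^{-(u_\nu-u)} .$$

This function satisfies $0\le\Phi\le2K$ and $\sum_j\int\Phi\,du\le Kk$. The $k$ inserted candidates contribute a factor at most $e^{Kk/3}$. The others contribute $\exp\sum_j\int(e^{\Phi/6}-1)\,du\le C^k$.

We may thus take $\Gamma=e^{L/6}$ and $\beta(\theta)=C\sigma^{-1/6}\theta^{-5/12}$. For $\sigma\ge\sigma_0(K,a)$, Eq. (B2) applies with $\lambda=1/2$, and $\langle\Omega\rangle\le Le^{-L/3}$. ∎

*Proof of Theorem 2.—* Apply the expansion to the two kicked trajectories, with $u_0=0$, $L=t$ and $\delta_0=2a$. All bounds below are uniform in $T$.

For the first claim, recall that $V^+\ge V^-$, so every disagreement increases the gap between the potentials. The inequalities leading to Eq. (B1) therefore reverse when $\psi$ is a lower bound for $\phi'$. Since $\phi'(V)\ge e^{-|V|}/4$, we may use $\psi^-=\frac14e^{-|\mathcal E|-|y|-a-Z}$. This gives

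$$R_T(t;\mathcal E)\ge2ae^{-t}\big\langle\psi^-(0,t)\,\Xi[\psi^-]\big\rangle .$$

Let $\Lambda\ge1$. Keep only the chains of length $k=\lfloor t/(2\Lambda)\rfloor$ with $u_\nu\in((2\nu-2)\Lambda,(2\nu-1)\Lambda)$. Their times and the endpoint $t$ are at least one unit apart, so the inserted candidates add at most $K$ to each relevant $Z$. At each of these $k+1$ points,

$$\langle-\log\psi^-\rangle\le C_0:=\log4+|\mathcal E|+\langle x_0^2\rangle^{1/2}+a+2K .$$

Mecke's formula and Jensen's inequality yield

$$R_T(t;\mathcal E)\ge2ae^{-t}(K\Lambda)^ke^{-(k+1)C_0}.$$

Choosing $\Lambda$ with $K\Lambda\ge e^{1+C_0}$ gives $1/\xi(\mathcal E)\le1-1/(2\Lambda)<1$.

For the second claim, let $\mu>0$ or $\sigma=0$. The weights are nonnegative, so $V^\pm\ge\mathcal E-a+y$. Since $\phi'(V)\le\min(1,e^{-V})$, we may take $\psi=\min(1,e^{-(\mathcal E-a+y)})$. In particular, $\psi_\nu\le e^{-\theta_\nu(\mathcal E-a+y_\nu)}$, where $y_\nu=y_{i_\nu}(u_\nu)$.

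For $\mu>0$, the covariance of $x_i(u)$ and $x_j(u')$ is at most $\sigma^2\mu^{-1}e^{-\mu|u-u'|}$ in absolute value. Thus, in both cases, $|\operatorname{cov}(y_\nu,y_{\nu'})|\le Ce^{-c|u_\nu-u_{\nu'}|}$. The $\theta_\nu$ whose times lie in any one unit interval sum to at most $2$. Consequently $\operatorname{var}(\sum_\nu\theta_\nu y_\nu)\le C\sum_\nu\theta_\nu$, and

$$\Big\langle\prod_\nu\psi_\nu\Big\rangle\le\prod_\nu e^{-(\mathcal E-C)\theta_\nu}.$$

For each $\lambda>0$, dominated convergence shows that Eq. (B2) applies with $\Gamma=1$ once $\mathcal E$ is large. Then $R_T(t;\mathcal E)\le ae^{-(1-\lambda)t}$, so $1/\xi(\mathcal E)\ge1-\lambda$. Together with the first claim, this gives $\xi(\mathcal E)\to1$. ∎
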